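\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title[Coupling inequalities for assignment and flow values]{Coupling inequalities for the assignment and flow values of sums of independent random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The bottleneck assignment value of an $n\times n$ matrix is a min-max statistic with $n!$ rows, so the quantitative Gordon inequality loses a factor $\sqrt{n\log n}$ on it. We show that the correct factor is $\log n$. If two Gaussian matrices have equal means and their covariances differ entrywise by at most $\sigma$, their bottleneck values can be coupled with mean error $C\sqrt\sigma\log n$, and this order is optimal. For sums of independent matrices we prove the same bound with an additional term, which involves third moments of the largest entries of the summands and is polylogarithmic in $n$. The entries of each summand may be arbitrarily dependent. The upper bounds extend to linear assignment, optimal transport, minimum-cost flows of total mass at most one, and bottleneck flows with polynomially bounded integer data. They fail by a power of $n$ for the bottleneck travelling salesman problem.
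\end{abstract}

\maketitle

\section{Main Results and Introduction}

Let $X$ and $X'$ be $n\times n$ random matrices with the same mean. We study the bottleneck and linear assignment values
\begin{equation}\label{assign}
T_\infty(x)=\min_{\pi}\max_{1\le i\le n}x_{i,\pi(i)},\qquad
T_1(x)=\min_{\pi}\frac1n\sum_{i=1}^n x_{i,\pi(i)},
\end{equation}
where $\pi$ runs over all permutations. Each is the min-max statistic of an array that has $n!$ rows but is built from only $n^2$ variables. Our aim is to compare their laws under $X$ and $X'$ at a cost that is logarithmic in the number of variables.

Comparisons of this kind begin with the Sudakov--Fernique inequality for Gaussian maxima and its extension to min-max statistics by Gordon \cite{Go}. Chatterjee \cite{Ch} gave an error bound for maxima. The following form for min-max statistics is a consequence of the work of Peccati and Turchi.

\begin{theorem}[{\cite[Theorem 1]{PT}}]\label{PT}
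Let $X,X'$ be $n\times m$ Gaussian matrices with equal means, whose covariances differ entrywise by at most $\sigma$. Then
$$\Big|\E\min_i\max_jX_{i,j}-\E\min_i\max_jX'_{i,j}\Big|\le C\sqrt{\sigma\log(nm)}.$$
\end{theorem}

Chernozhukov, Chetverikov and Kato \cite{CCK} coupled maxima of sums with Gaussian maxima, and Belloni, Bugni and Chernozhukov \cite{BBC} treated min-max statistics of sums. Chen, Chen and Wei \cite{CCW}, whose paper is our starting point, gave a min-max coupling inequality for two matrices with finite third moments. For maxima and rectangles much faster rates are now available \cite{AL,CCKK2,LM}.

When applied to \eqref{assign}, the dimension in these results is the number of permutations. Theorem \ref{PT} gives $\sqrt{\sigma n\log n}$. For a normalized sum of $N$ independent matrices, the usual soft-max argument gives $(n\log n)^{2/3}N^{-1/6}$, which is useless once $n\ge\sqrt N$. A more economical nesting of extrema does not exist: by a theorem of Raz and Wigderson \cite{RW}, every formula of minima and maxima that computes $T_\infty$ has $2^{\Omega(n)}$ leaves. Limit laws for such optimal values are known in other settings, for example for independent entries \cite{Mo} and for estimated transport costs on a fixed space \cite{HMWM}. We know of no earlier comparison that allows arbitrary dependence and is polylogarithmic in $n$.

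The natural setting for our result is a network. Take a directed multigraph with $p\ge1$ arcs and without loops or isolated vertices. Let $A$ be its vertex--arc incidence matrix. Given a demand vector $b$ and finite capacities $u$, let
$$\cP=\{f\in\R^p: Af=b,\ 0\le f_e\le u_e\text{ for all }e\},$$
and assume $\cP\ne\emptyset$. By a \emph{flow statistic} we mean either of the following functions of the arc costs $x\in\R^p$.
\begin{itemize}
\item[(a)] The linear value $T_1(x)=\min_{f\in\cP}\sum_ex_ef_e$, where $\sum_ef_e\le1$ for all $f\in\cP$. In this case put $\ell=\log(2p)$.
\item[(b)] The bottleneck value $T_\infty(x)=\min_{f\in\cP}\max_{e:f_e>0}x_e$, where $b\ne0$ and $u$ are integer vectors. In this case put $U=\max_eu_e$ and $\ell=\log(2pU)$.
\end{itemize}
On the complete bipartite graph these give \eqref{assign}, by Birkhoff's theorem. Case (a) also contains optimal transport between any two probability vectors. Case (b) contains the level at which two vertices become connected, and the statistic $\min_i\max_jx_{i,j}$, which corresponds to $n$ parallel paths of $m$ arcs.

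We measure discrepancy by the Wasserstein distance $W(V,V')$, the least value of $\E|V-V'|$ over all couplings of the two laws.

\begin{theorem}\label{main}
Let $T$ be a flow statistic and $\mu\in\R^p$. Let
$$X=\mu+\sum_{k=1}^N\xi_k,\qquad X'=\mu+\sum_{k=1}^{N'}\xi_k',$$
where each sum consists of independent centered random vectors in $\R^p$ with finite third moments. Then
\begin{equation}\label{maineq}
\begin{aligned}
W(T(X),T(X'))&\le C\ell\big(\sigma+\sqrt\ell\,(\rho+\rho')\big)^{1/2}\\
&\le C\ell\sqrt\sigma+C\ell^{5/4}(B+B')^{1/3},
\end{aligned}
\end{equation}
where
\begin{gather*}
\sigma=\max_{e,e'}|\Cov(X_e,X_{e'})-\Cov(X'_e,X'_{e'})|,\\
\rho=\E\Big[\Big(\sum_k\|\xi_k\|_\infty^4\Big)^{1/2}\Big],\qquad B=\sum_k\E\|\xi_k\|_\infty^3,
\end{gather*}
and $\rho',B'$ are defined in the same way from the $\xi_k'$.

If $X$ is Gaussian, then $\rho$ and $B$ may be replaced by $0$, and likewise for $X'$. In particular, for two Gaussian vectors with equal means,
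$$W(T(X),T(X'))\le C\ell\sqrt\sigma.$$
\end{theorem}

No condition is placed on the mean or on the covariances, and the optimal flow need not be unique. Taking $X'$ to be the Gaussian counterpart of $X$ gives a central limit theorem.

\begin{corollary}\label{cor}
Let $n\ge2$ and $q\in[3,4]$. Let $Y_1,\dots,Y_N$ be independent centered $n\times n$ matrices with $\E\|Y_k\|_\infty^q\le K^q$. Let $Z$ be centered Gaussian with the covariance of $S=N^{-1/2}\sum_kY_k$. If $T$ is either statistic in \eqref{assign}, or the optimal transport value between two fixed probability vectors, then
$$\sup_{\mu\in\R^{n\times n}}W\big(T(\mu+S),T(\mu+Z)\big)\le\frac{CK(\log n)^{5/4}}{N^{1/2-1/q}}.$$
\end{corollary}

For $q=3$ and bounded $K$, the error tends to zero when $\log n=o(N^{2/15})$. Our second theorem shows that the Gaussian bound is sharp and that it depends on the flow structure. Let $T^\circ$ be defined as $T_\infty$ in \eqref{assign}, but with $\pi$ restricted to cycles of length $n$. This is the bottleneck travelling salesman value.

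\begin{theorem}\label{lower}
There is $c>0$ such that the following hold for all sufficiently large $n$.
\begin{itemize}
\item[(i)] There are centered Gaussian $n\times n$ matrices $X,X'$ with $\sigma=1$ and $W(T_\infty(X),T_\infty(X'))\ge c\log n$.
\item[(ii)] There are centered Gaussian $n\times n$ matrices $X,X'$ with $\sigma=1$ and $W(T^\circ(X),T^\circ(X'))\ge n^c$.
\end{itemize}
\end{theorem}

\begin{remark}
The power of $N$ in Corollary \ref{cor} is also optimal under its hypotheses. Let all entries of $Y_k$ equal one variable, which takes each value $\pm N^{1/q}$ with probability $1/(2N)$ and is otherwise zero. Put $a=N^{1/q-1/2}$. Then $K=1$, $T(S)\in a\mathbb Z$ and $T(Z)\sim N(0,a^2)$, so the distance is at least $ca$. On the other hand, particular networks can have a smaller logarithmic factor, as Theorem \ref{PT} shows for expectations.
\end{remark}

The proof has two parts. First, we smooth $T$ by a convex program over flows. Its Hessian is a rescaled transfer-current matrix of an electrical network, up to diagonal and rank-one terms. We can therefore apply the localization of electrical flows, discovered by Schild, Rao and Srivastava \cite{SRS} and made sharp by Gurel-Gurevich, Nachmias and Sachdeva \cite{GNS}. Localization has been used before in flow algorithms, for example in \cite{AMV}.

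This smoothing gives no useful control of third derivatives, on which the arguments of \cite{CCK,CCW} rely. The second part is a Gaussian approximation that needs only second derivatives. It uses a Bernoulli interpolation, a device related to the randomized Lindeberg method of \cite{DZ,CCKK1} and to the interpolation in \cite{AL}.

\subsection{Notation}
For a vector or matrix $M$, we write $\|M\|_\infty$ for the largest absolute value of an entry and $\|M\|_1$ for the sum of the absolute values of all entries. The entrywise inner product is $\langle\cdot,\cdot\rangle$. Thus $|\langle M,M'\rangle|\le\|M\|_1\|M'\|_\infty$. Every flow statistic is $1$-Lipschitz for $\|\cdot\|_\infty$. The letters $C,c$ stand for positive absolute constants, not necessarily the same at each occurrence.

\section{Proof of the main results}

We first reduce the coupling to a comparison of expectations. We then construct the smooth approximation of $T$, bound its derivatives, and compare expectations of smooth functions. The lower bounds come last.

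\begin{lemma}[Kantorovich--Rubinstein, see \cite{Vi}]\label{KR}
For integrable real random variables $V,V'$, an optimal coupling exists, and
$$W(V,V')=\sup\{|\E g(V)-\E g(V')|: g\text{ is $1$-Lipschitz}\}.$$
\end{lemma}

We regularize the linear value by a version of entropy that is smooth on the whole line,
$$\chi(s)=\int_0^s\arsinh(py)\,dy,\qquad \chi''(s)=(s^2+p^{-2})^{-1/2}.$$
This is the hyperbolic entropy of \cite{GHS}. For the bottleneck value we use the least electrical energy of a feasible flow.

\begin{lemma}\label{approx}
For $\beta>0$ define, in cases \textup{(a)} and \textup{(b)} respectively,
$$F^\beta(x)=\min_{f\in\cP}\sum_e\Big(x_ef_e+\frac{\chi(f_e)}\beta\Big),\qquad
F^\beta(x)=\frac1\beta\log\min_{f\in\cP}\sum_e\exp(\beta x_e)f_e^2.$$
Then $|F^\beta(x)-T(x)|\le2\ell/\beta$ for every $x$.
\end{lemma}

\begin{proof}
In case (a), every $f\in\cP$ satisfies
$$0\le\sum_e\chi(f_e)\le\arsinh(p)\sum_ef_e\le\log(2p+1)\le2\ell.$$

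In case (b), put $t=T_\infty(x)$. Some feasible flow is supported on arcs with $x_e\le t$, and its energy is at most $pU^2\exp(\beta t)$. For the reverse bound, recall that the vertices of $\cP$ are integral, because $A$ is totally unimodular. By the definition of $t$, each vertex sends at least one unit through an arc with $x_e\ge t$. By convexity, $\sum_{e:x_e\ge t}f_e\ge1$ on all of $\cP$. The Cauchy--Schwarz inequality now shows that every feasible flow has energy at least $\exp(\beta t)/p$.
\end{proof}

The next lemma is the localization theorem of \cite{GNS}. It is not new; we include the short heat-kernel argument for completeness.

\begin{lemma}[\cite{GNS}]\label{loc}
Let the graph have $v$ vertices and let $c_e>0$ be arbitrary conductances. Let $\Pi$ be the orthogonal projection of $\R^p$ onto the range of $\diag(\sqrt{c_e})A^{\top}$. Then, for all $w\in\R^p$,
$$\sum_{e,e'}|w_e\Pi_{e,e'}w_{e'}|\le2\log v\sum_ew_e^2.$$
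\end{lemma}

\begin{proof}
The projection is block diagonal over connected components, so assume that the graph is connected. By continuity and scaling, assume also that $w_e>0$ and $\sum_ew_e^2=1$. Then $\nu(y)=\frac12\sum_{e\ni y}w_e^2$ is a probability measure on the vertices. Put
$$Q=\diag(\nu),\qquad \mathcal L=A\diag(c_e)A^\top,\qquad J_t=\exp(-tQ^{-1}\mathcal L)Q^{-1}.$$
The heat kernel $J_t$ is symmetric, has positive entries for $t>0$, and satisfies $J_{2t}=J_tQJ_t$. It converges exponentially to the all-ones matrix. Its column $h_t^y$ at a vertex $y$ is a probability density with respect to $\nu$.

Each column $a_e$ of $A$ has sum zero, so $\mathcal L\int_0^\infty J_ta_e\,dt=a_e$. With $\mathcal L^+$ denoting the pseudoinverse, it follows that
\begin{equation}\label{heat}
\Pi_{e,e'}=\sqrt{c_ec_{e'}}\,a_e^\top\mathcal L^+a_{e'}
=2\sqrt{c_ec_{e'}}\int_0^\infty\sum_y\nu(y)\langle a_e,h_t^y\rangle\langle a_{e'},h_t^y\rangle\,dt.
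\end{equation}
For $r,s>0$ we have $(r-s)^2\le\frac{r+s}2(r-s)(\log r-\log s)$. Hence, by Cauchy--Schwarz, every positive density $h$ satisfies
$$\Big(\sum_ew_e\sqrt{c_e}\,|\langle a_e,h\rangle|\Big)^2
\le\Big(\sum_z\nu(z)h(z)\Big)\langle\mathcal Lh,\log h\rangle=\langle\mathcal Lh,\log h\rangle.$$
For $h=h_t^y$ the right side equals $-\frac d{dt}\sum_z\nu(z)h_t^y(z)\log h_t^y(z)$. Its integral over $t>0$ is therefore $\log(1/\nu(y))$. By \eqref{heat}, the sum in the lemma is at most $2\sum_y\nu(y)\log(1/\nu(y))\le2\log v$.
\end{proof}

It is essential that this bound is uniform in the conductances, since ours will depend on $x$ and will degenerate.

\begin{lemma}\label{smooth}
For every flow statistic $T$ and every $\beta>0$ there is a smooth function $F:\R^p\to\R$ such that, at every point,
$$|F-T|\le4\ell/\beta,\qquad\|\nabla F\|_1\le2,\qquad\|\nabla^2F\|_1\le C\beta\ell.$$
\end{lemma}

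\begin{proof}
We replace the capacity constraints by the convex $C^2$ penalties $R_e(s)=(-s)_+^4+(s-u_e)_+^4$. For an integer $j\ge1$ set
$$\psi_e(y,s)=\begin{cases}ys+\chi(s)/\beta+jR_e(s)&\text{in case (a)},\\
\exp(\beta y)s^2+jR_e(s)&\text{in case (b)},\end{cases}$$
and
$$H_j(x)=\min_{Af=b}\sum_e\psi_e(x_e,f_e).$$
Put $F_j=H_j$ in case (a) and $F_j=\beta^{-1}\log H_j$ in case (b). In the latter case $H_j>0$ because $b\neq0$.

The objective is coercive in $f$ and $\partial_s^2\psi_e>0$. Thus the minimizer $f^j(x)$ is unique, and it is $C^1$ in $x$ by the implicit function theorem. Let $x$ range over a compact set. Comparison with a fixed point of $\cP$ shows that $f^j(x)$ stays bounded and that $\sum_eR_e(f_e^j(x))=O(1/j)$. By compactness, the distance from $f^j(x)$ to $\cP$ tends to zero uniformly. The penalties are nonnegative and vanish on $\cP$, so $F_j\to F^\beta$ locally uniformly.

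We now differentiate $H_j$. All derivatives of $\psi_e$ below are evaluated at $(x_e,f_e^j(x))$. The envelope theorem gives $\partial_eH_j=\partial_y\psi_e$. Let the columns of a matrix $M$ form a basis of $\ker A$, and put
$$D=\diag(\partial_s^2\psi_e),\qquad G=\diag(\partial_y\partial_s\psi_e).$$
The derivative of $f^j$ takes values in $\ker A$. Differentiating the optimality condition $M^\top(\partial_s\psi_e)_e=0$ shows that this derivative is $-M(M^\top DM)^{-1}M^\top G$, to be read as zero if $\ker A=\{0\}$.

The matrix $D^{1/2}M(M^\top DM)^{-1}M^\top D^{1/2}$ is the orthogonal projection onto $D^{1/2}\ker A$. It equals $I-\Pi$, where $\Pi$ is the projection of Lemma \ref{loc} for the conductances $c_e=1/\partial_s^2\psi_e$. Consequently
$$\nabla^2H_j=\diag(\partial_y^2\psi_e)-\diag(w)(I-\Pi)\diag(w),\qquad
w_e=\frac{\partial_y\partial_s\psi_e}{(\partial_s^2\psi_e)^{1/2}}.$$
Since $v\le2p$, Lemma \ref{loc} yields
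\begin{equation}\label{hess}
\|\nabla^2H_j\|_1\le\sum_e|\partial_y^2\psi_e|+(1+2\ell)\sum_ew_e^2.
\end{equation}

In case (a), we have $\partial_y^2\psi_e=0$ and $w_e^2\le\beta(|f_e^j|+1/p)$. On a given compact set, $\|f^j\|_1\le2$ for all large $j$. There we obtain
$$\|\nabla F_j\|_1\le2,\qquad\|\nabla^2F_j\|_1\le3\beta(1+2\ell).$$

In case (b), put $m_e=\exp(\beta x_e)(f_e^j)^2$, so that $\sum_em_e\le H_j$. Then
$$\partial_y\psi_e=\beta m_e,\qquad\partial_y^2\psi_e=\beta^2m_e,\qquad w_e^2\le2\beta^2m_e.$$
Thus $\|\nabla H_j\|_1\le\beta H_j$, and \eqref{hess} gives $\|\nabla^2H_j\|_1\le(3+4\ell)\beta^2H_j$. It follows that
$$\|\nabla F_j\|_1\le1,\qquad
\|\nabla^2F_j\|_1\le\frac{\|\nabla^2H_j\|_1}{\beta H_j}+\frac{\|\nabla H_j\|_1^2}{\beta H_j^2}\le4\beta(1+\ell).$$

Finally, let $\omega$ be a smooth probability density supported in $[-1/\beta,1/\beta]^p$, and set $F=F^\beta*\omega$. Each derivative of $F$ is the pointwise limit of the corresponding derivative of $F_j*\omega$, so the derivative bounds pass to $F$. Lemma \ref{approx} and the Lipschitz property of $T$ give $|F-T|\le(2\ell+1)/\beta\le4\ell/\beta$.
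\end{proof}

We turn to the comparison of expectations. Let $\mathcal H_K$ be the class of $C^2$ functions $h:\R^p\to\R$ with bounded gradient and $\sup_x\|\nabla^2h(x)\|_1\le K$. The Gaussian case follows at once from the standard interpolation formula.

\begin{lemma}[see \cite{Ch}]\label{gauss}
If $Z,Z'$ are centered Gaussian vectors with covariance matrices $\Sigma,\Sigma'$, and $h\in\mathcal H_K$, then
$$|\E h(Z)-\E h(Z')|\le\tfrac12K\|\Sigma-\Sigma'\|_\infty.$$
\end{lemma}

The same regularity turns out to be enough for sums.

\begin{theorem}\label{clt}
Let $\xi_k$ and $\rho$ be as in Theorem \ref{main}. Let $S=\sum_k\xi_k$, and let $Z$ be centered Gaussian with the same covariance matrix $\Sigma$. For every $h\in\mathcal H_K$,
$$|\E h(S)-\E h(Z)|\le CK\sqrt{\log(2p)}\,\rho.$$
\end{theorem}

\begin{proof}
We begin with an identity in one variable. Let $\gamma$ be standard normal, with density $\phi$. Let $\kappa(y,s)=|y-s|$ if $s$ lies between $0$ and $y$, and $\kappa(y,s)=0$ otherwise. For a $C^2$ function $g$ with bounded second derivative, Taylor's formula reads
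$$g(y)=g(0)+yg'(0)+\int_\R\kappa(y,s)g''(s)\,ds.$$
Therefore
\begin{equation}\label{peano}
\E g(\gamma)-g(1)=-g'(0)+\E[r(\gamma)g''(\gamma)],\qquad
r(s)=\frac{\E\kappa(\gamma,s)-\kappa(1,s)}{\phi(s)}.
\end{equation}
For $s\ne0$ we have $\E\kappa(\gamma,s)=\E(\gamma-|s|)_+\le\phi(s)$. Also $\kappa(1,s)\le\exp(-s^2/2)\le3\phi(s)$. Hence $|r(\gamma)|\le3$ almost surely. Taking $g(y)=y^2$ in \eqref{peano} shows that $\E r(\gamma)=0$.

For $t\in[0,1]$, let $\delta_k$ be Bernoulli variables with mean $t$ and let $\gamma_k$ be standard normal variables, all independent of each other and of the $\xi_k$. Define
$$S_t=\sum_k(1-\delta_k+\delta_k\gamma_k)\xi_k,$$
and let $S_t^{(k)}$ be this sum without its $k$th term. Then $S_0=S$ and $S_1=\sum_k\gamma_k\xi_k$. The function $\Psi(t)=\E h(S_t)$ is a polynomial in $t$, with
$$\Psi'(t)=\sum_k\E\big[h(S_t^{(k)}+\gamma_k\xi_k)-h(S_t^{(k)}+\xi_k)\big].$$
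Apply \eqref{peano} conditionally to $g(y)=h(S_t^{(k)}+y\xi_k)$. The term $g'(0)=\langle\nabla h(S_t^{(k)}),\xi_k\rangle$ has mean zero by independence. So for $0<t<1$,
\begin{align*}
\Psi'(t)&=\sum_k\E\big[r(\gamma_k)\langle\nabla^2h(S_t^{(k)}+\gamma_k\xi_k),\xi_k\xi_k^\top\rangle\big]\\
&=\frac1t\,\E\Big\langle\nabla^2h(S_t),\ \sum_k\delta_kr(\gamma_k)\xi_k\xi_k^\top\Big\rangle.
\end{align*}
The second equality holds because $S_t=S_t^{(k)}+\gamma_k\xi_k$ on the event $\{\delta_k=1\}$, which has probability $t$ and is independent of $(S_t^{(k)},\gamma_k,\xi_k)$.

All the Hessians are now evaluated at one point, so we can use cancellation in the sum over $k$. Given $(\delta_k,\xi_k)_k$, each of the $p^2$ entries of that sum is a sum of independent centered variables, the $k$th of which is bounded by $3\delta_k\|\xi_k\|_\infty^2$. Hoeffding's lemma and the sub-Gaussian maximal inequality give
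$$|\Psi'(t)|\le\frac{3K\sqrt{2\log(2p^2)}}t\,\E\Big[\Big(\sum_k\delta_k\|\xi_k\|_\infty^4\Big)^{1/2}\Big]
\le\frac{3K\sqrt{2\log(2p^2)}}{\sqrt t}\,\rho.$$
The last step is Jensen's inequality in the variables $\delta_k$. Since $t^{-1/2}$ is integrable on $(0,1)$,
$$|\E h(S)-\E h(S_1)|\le CK\sqrt{\log(2p)}\,\rho.$$

Given the $\xi_k$, the vector $S_1$ is Gaussian with covariance $\widehat\Sigma=\sum_k\xi_k\xi_k^\top$. Symmetrization with independent signs $\varepsilon_k$ and the same maximal inequality show that
$$\E\|\widehat\Sigma-\Sigma\|_\infty\le2\,\E\Big\|\sum_k\varepsilon_k\xi_k\xi_k^\top\Big\|_\infty\le2\sqrt{2\log(2p^2)}\,\rho.$$
A conditional application of Lemma \ref{gauss} now gives the required bound on $|\E h(S_1)-\E h(Z)|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} and Corollary \ref{cor}]
Let $g$ be $1$-Lipschitz and put $g_\beta(y)=\E g(y+\gamma/\beta)$. Then $|g_\beta-g|\le1/\beta$, $|g_\beta'|\le1$ and $|g_\beta''|\le\beta$. Take $F$ from Lemma \ref{smooth} and set $h(x)=g_\beta(F(\mu+x))$. We have
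$$|h(x)-g(T(\mu+x))|\le C\ell/\beta,\qquad
\|\nabla^2h\|_1\le\beta\|\nabla F\|_1^2+\|\nabla^2F\|_1\le C\beta\ell.$$
Use Theorem \ref{clt} to replace $X-\mu$ and $X'-\mu$ by their Gaussian counterparts, omitting this step for a vector that is already Gaussian. Then compare the two Gaussian vectors by Lemma \ref{gauss}. With $\Delta=\sigma+\sqrt\ell(\rho+\rho')$, this gives
$$|\E g(T(X))-\E g(T(X'))|\le C\ell(\beta^{-1}+\beta\Delta).$$
Choose $\beta=\Delta^{-1/2}$, or let $\beta\to\infty$ if $\Delta=0$. Lemma \ref{KR} yields the first inequality in \eqref{maineq}.

For $2\le q\le4$, monotonicity of the sequence norms and Jensen's inequality give
$$\rho\le\Big(\sum_k\E\|\xi_k\|_\infty^q\Big)^{2/q}.$$
The case $q=3$ proves the second inequality in \eqref{maineq}. For the corollary take $\xi_k=Y_k/\sqrt N$ and $X'=\mu+Z$. Then $\sigma=0$, $\rho\le K^2N^{2/q-1}$ and $\ell=\log(2n^2)$.
\end{proof}

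\begin{proof}[Proof of Theorem \ref{lower}]
Both parts use the following way of turning a digraph into a centered Gaussian matrix. Take a digraph on $n\ge4$ vertices, with loops allowed but no parallel arcs, whose in-degrees and out-degrees are at most $n/4$. Suppose that some arcs are \emph{marked} and carry jointly Gaussian centered weights. Let $\eta$ be an independent standard normal variable and let $R>0$. Put the given weights at the marked arcs, $-R\eta$ at the other arcs, and $R\eta$ at all non-arcs. For two choices of marked weights, the two matrices have the same covariance discrepancy $\sigma$ as the weights.

The non-arcs contain a Hamiltonian cycle, by Ghouila-Houri's theorem that a loopless digraph with all in-degrees and out-degrees at least $n/2$ is Hamiltonian \cite{GH}. Hence on $\{\eta<0\}$ both $T_\infty$ and $T^\circ$ tend to $-\infty$ as $R\to\infty$. On $\{\eta>0\}$, the value of $T_\infty$ eventually equals the minimum, over cycle covers of the digraph, of the largest marked weight used. The same holds for $T^\circ$ with Hamiltonian cycles. Here we need that such covers or cycles exist and that each uses a marked arc, which will be the case below.

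\smallskip
\emph{Part \textup{(i)}.} Let $k=60$, so that $k(0.9)^k<1/4$. Let $d$ be the largest integer with $4(k^{2d}+1)\le n$. Consider the complete $k$-ary tree of depth $2d$. Its internal nodes of even depth, including the root, take the minimum of their children, and those of odd depth take the maximum.

Attach independent standard normal variables to all nodes other than the root. For a leaf $e$, let $Y_e$ be the sum of the variables at even depths on the path from the root to $e$, and let $Y'_e$ be the sum at odd depths. If the last common ancestor of $e$ and $e'$ has depth $j$, then
$$\Cov(Y_e,Y_{e'})=\lfloor j/2\rfloor,\qquad\Cov(Y'_e,Y'_{e'})=\lceil j/2\rceil.$$
Thus $\sigma=1$. The values at the root have the laws of $V_d$ and $V_d'$, where $V_0=V_0'=0$ and
$$V_r=\min_{i\le k}\max_{j\le k}\big(\gamma_{ij}+V_{r-1}^{ij}\big),\qquad
V'_r=\min_{i\le k}\Big(\gamma_i+\max_{j\le k}V_{r-1}'^{\,ij}\Big).$$
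Here the $\gamma$'s are standard normal, superscripts denote copies, and all variables on each right side are independent.

We claim that
$$\PP(V_r<r)\le k(0.9)^k,\qquad\PP(V_r'>-r)\le(0.9)^k.$$
This is clear for $r=0$. If it holds for $r-1$, then each of the events
$$\{\gamma_{ij}+V_{r-1}^{ij}\ge r\},\qquad\{\gamma_i+\max_jV_{r-1}'^{\,ij}\le-r\}$$
has probability at least $\frac34\PP(\gamma\ge1)>0.1$. Independence, together with a union bound over $i$ for $V_r$, proves the claim for $r$.

Read minima as parallel composition, maxima as series composition, and leaves as marked arcs. The tree becomes an acyclic digraph with a source, a sink, at most $k^{2d}+1$ vertices and no parallel arcs. The value at the root is the minimum over source--sink paths of the largest weight. Add isolated vertices until there are $n$. Then add an unmarked arc from the sink to the source, and an unmarked loop at every vertex other than the source. The cycle covers are exactly the closed-up source--sink paths, completed by loops.

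Let $X,X'$ be the matrices obtained from $Y,Y'$. For large $R$,
$$\PP(T_\infty(X)\ge d)\ge\tfrac13,\qquad\PP(T_\infty(X')>-d)\le\tfrac16.$$
Under any coupling the two values differ by at least $2d$ with probability at least $1/6$. Hence their Wasserstein distance is at least $d/3\ge c\log n$.

\smallskip
\emph{Part \textup{(ii)}.} Let $d$ be large and $m=100d$. By Hoeffding's inequality there are vectors $z_1,\dots,z_m\in\{\pm1\}^d$ with $|\langle z_i,z_j\rangle|\le C\sqrt{d\log m}$ for $i\ne j$. Let $Y_i=\langle z_i,\Gamma\rangle/\sqrt d$, where $\Gamma$ is standard Gaussian in $\R^d$, and let $Y'$ be standard Gaussian in $\R^m$. For this pair, $0<\sigma\le C\sqrt{(\log m)/m}$. Define
\begin{gather*}
\mathcal S=\{s\in\{\pm1\}^m:\text{ some }a\in\R^d\text{ has }s_i\langle z_i,a\rangle\ge1\text{ for all }i\},\\
\Theta(y)=\min_{s\in\mathcal S}\max_{i\le m}(-s_iy_i).
\end{gather*}
The sign vector of $Y$ lies in $\mathcal S$ almost surely, so $\Theta(Y)\le0$. The elements of $\mathcal S$ correspond to the cells of an arrangement of $m$ hyperplanes in $\R^d$. Hence $|\mathcal S|\le\sum_{j\le d}\binom mj\le\exp(0.06m)$, and
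$$\PP(\Theta(Y')\le1)\le\exp(0.06m)(0.85)^m\longrightarrow0.$$

Membership in $\mathcal S$ is a linear feasibility problem, so it is decidable in polynomial time. By the Cook--Levin construction, there is a 3-CNF formula of size at most $m^C$, in the variables $s_i$ and auxiliary variables, whose satisfying assignments project onto $\mathcal S$.

Apply the standard reduction to directed Hamiltonian paths \cite[proof of Theorem 7.46]{Si}. It produces a digraph on at most $m^{C_0}$ vertices, for an absolute constant $C_0$, with a source and a sink. Each variable has two distinguished arcs, namely the two entrances to its gadget. Every Hamiltonian source--sink path uses exactly one arc of each pair, and the assignments so encoded are exactly the satisfying ones. Mark the arc for $s_i=1$ with weight $-y_i$, and the arc for $s_i=-1$ with weight $y_i$.

Choose $m$ to be the largest multiple of $100$ with $4m^{C_0}\le n$. Join the sink to the source by an unmarked directed path through new vertices, so that there are $n$ vertices in all. The minimum over Hamiltonian cycles of the largest marked weight is then $\Theta(y)$. Let $X,X'$ be the matrices obtained from $Y,Y'$. For large $n$ and then large $R$,
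$$\PP(T^\circ(X)>0)\le\tfrac16,\qquad\PP(T^\circ(X')\ge1)\ge\tfrac13.$$
Their Wasserstein distance is therefore at least $1/6$. Dividing both matrices by $\sqrt\sigma$ makes the covariance discrepancy equal to $1$ and the distance at least $c(m/\log m)^{1/4}$. This exceeds a fixed positive power of $n$.
\end{proof}

\section{Discussion}

Theorems \ref{main} and \ref{lower} show that the number of rows does not determine how stable a min-max statistic is. Permutations and cyclic permutations are almost equally numerous, yet the best constant in the Gaussian comparison has order $\log n$ for the first family and is at least a power of $n$ for the second.

Chen, Chen and Wei \cite{CCW} close by proposing to compare a matrix having third moments with a Malliavin differentiable one. For flow statistics, our proof gives a Wasserstein version of such a comparison. Let $X$ be as in Theorem \ref{main}, and let $X'$ have mean $\mu$ and entries in $\mathbb D^{1,2}$. In the notation of \cite{NP}, put $\tau_{e,e'}=\langle DX'_e,-DL^{-1}X'_{e'}\rangle$. The interpolation formula of \cite[Section 6.1]{NP} gives
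$$|\E h(X'-\mu)-\E h(Z)|\le\tfrac12K\,\E\|\tau-\Sigma\|_\infty,\qquad h\in\mathcal H_K,$$
where $\Sigma$ is the covariance of $X$ and $Z\sim N(0,\Sigma)$. Using this in place of Lemma \ref{gauss}, we obtain
$$W(T(X),T(X'))\le C\ell\big(\E\|\tau-\Sigma\|_\infty\big)^{1/2}+C\ell^{5/4}B^{1/3}.$$
Their question concerns distribution functions. Passing to those requires an anti-concentration estimate, which we do not provide.

Three questions remain open. We have shown that the factor $\log n$ is sharp for bottleneck assignment, but we do not know whether it is sharp for linear assignment. We do not know whether the dependence on $U$ in case (b) can be removed. Finally, perfect matchings in non-bipartite graphs are covered by neither theorem, and it would be interesting to know whether they behave like assignments or like tours.

\end{document}
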